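# Symmetric Fixed-Parity Quantities and a Characterisation of Entropy by Its Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entropy expression on a finite outcome space has fixed parity if its sign does not depend on the underlying probabilities. We determine all such expressions that are symmetric in the outcomes. For every distribution $p$ on $N$ outcomes we construct a random integer $m\le N$ such that each function $\sum_S c_{|S|}\,p(S)\log p(S)$ equals its expected value at the uniform distribution on $m$ outcomes. Whatever the signs of its coefficients, such a function therefore attains its extrema at uniform distributions on subsets. We use this to classify the functions of a probability distribution that obey every linear inequality obeyed by Shannon entropy on every finite outcome space. With no regularity assumed, they are exactly the nonnegative combinations of Shannon entropy and the expected empirical entropies of finite samples. Only the positive multiples of Shannon entropy obey these inequalities and no others. As an application, we prove a bound on the permanent that contains the theorems of Brégman and of Bristiel and Caputo.

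## I. Introduction

Information inequalities are usually required to hold for all joint distributions [1], [2]. Many more become available once the possible outcomes are known. Kaced, Romashchenko and Vereshchagin, for instance, gave a condition on the support under which $H(A|X)+H(A|Y)\le H(A)$ [3].

Down and Mediano study such inequalities through their **logarithmic decomposition** [4], [5]. It refines Yeung's $I$-measure into **atoms**, one for each set of at least two outcomes, and the sign of an atom depends only on its size. They call an expression **fixed-parity** when its sign is the same for all probabilities, and they certify this by writing it as a sum of principal ideals whose contributions have one sign. They expect that fixed parity can be characterised, and that the atoms will help with other problems of bounding over all distributions.

The difficulty is cancellation. A certificate of their kind is strictly positive at every distribution of full support, so it cannot prove an inequality that is tight at one.

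We resolve this for expressions that are symmetric in the outcomes. Theorem 4 shows that, to such expressions, every distribution looks exactly like a mixture of uniform distributions. On $N$ outcomes, all symmetric fixed-parity inequalities then follow from $N-1$ explicit ones.

We do not characterise individual non-symmetric expressions. The symmetric case is nevertheless enough to show what all fixed-parity inequalities, taken together, say about entropy. Theorem 13 finds every function that obeys them, and Corollary 14 recovers Shannon entropy from its inequalities alone. Familiar characterisations, such as [6] and [7], assume additivity or a scaling rule. Here neither is assumed, nor is continuity.

Reductions to uniform distributions are known for symmetric multi-affine polynomials [8] and symmetric cubics [9]. Our expressions are transcendental, need be neither convex nor concave, and form a space whose dimension grows with $N$. One of them arises in the work of Anari and Rezaei on the Bethe permanent [10], and we recover their bound in section V.

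**Example 1.** On three outcomes, let $H=-\sum p_i\log p_i$ and $J=-\sum(1-p_i)\log(1-p_i)$. The sign of the largest atom gives $J\le H$. Theorem 4 says that $(H,J)$ lies in the triangle with vertices
$$(0,0),\qquad(\log 2,\log 2),\qquad(\log 3,\,2\log\tfrac32).$$
The other two sides pass through the point given by the uniform distribution on all three outcomes, so they do not follow from the signs of atoms.

Section II states the decomposition, and section III gives the three facts behind it. Section IV treats general entropy functions, and section V treats permanents. Background on the measure is in appendix A, and the proofs are in appendix B. Logarithms are natural.

## II. A Flat Perspective on Entropy

### A. Symmetric expressions inside $\Delta\Omega$

Let $\Omega=\{1,\dots,N\}$, let $p$ be a distribution on $\Omega$, and write $p(S)=\sum_{i\in S}p_i$. Random variables are identified with partitions of $\Omega$. Following [4], $\Delta\Omega$ is the collection of atoms $S\subseteq\Omega$ with $|S|\ge2$. The **degree** of $S$ is $|S|$, and its measure is
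$$\mu(S)=\sum_{T\subseteq S}(-1)^{|S|-|T|}\,p(T)\log p(T).$$

**Definition 2.** An **entropy expression** is a real linear combination of the entropies of variables on $\Omega$, viewed as a function of $p$. It has **fixed parity** if it is nonnegative for all $p$ or nonpositive for all $p$. It is **symmetric** if it is unchanged when the entries of $p$ are permuted.

The symmetric expressions are exactly the functions
$$F(p)=\sum_{\varnothing\ne S\subseteq\Omega}c_{|S|}\,p(S)\log p(S),\qquad c_1,\dots,c_N\in\mathbb R. \tag{1}$$
An example is the expected co-information of any random system whose law is invariant under relabelling the outcomes, such as a system obtained by random binning.

**Definition 3.** For $k\ge2$ and real $s>1$, put
$$a_k(p)=\sum_{|S|=k}|\mu(S)|,\qquad M(s)=\int_0^\infty(1-e^{-t})^s\,\frac{dt}{t^2}.$$
Set $B_1(p)=1$ and $B_k(p)=k\,a_k(p)/M(k)$ for $k\geq 2$. The **flat coefficients** of $p$ are
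$$\lambda_j(p)=\sum_{k=j}^N(-1)^{k-j}\binom{k-1}{j-1}B_k(p),\qquad 1\le j\le N. \tag{2}$$

The first constants are $M(2)=2\log2$ and $M(3)=6\log2-3\log3$. For $j\ge2$, the function $\lambda_j$ is itself a symmetric entropy expression.

### B. Representation by uniform distributions

Write $u_m$ for the uniform distribution on $\{1,\dots,m\}\subseteq\Omega$.

**Theorem 4 (Flat decomposition).** *For every distribution $p$ on $\Omega$, the numbers $\lambda_1(p),\dots,\lambda_N(p)$ are nonnegative and sum to one, and $\lambda_m(p)=0$ when $m$ exceeds the size of the support of $p$. They form the unique probability vector such that*
$$F(p)=\sum_{m=1}^N\lambda_m(p)\,F(u_m) \tag{3}$$
*for every symmetric entropy expression $F$.*

Identity (3) is linear algebra. The content of the theorem is that the alternating sums (2) are never negative. Each distribution thus has a random effective alphabet size $\mathbf m$, with $H(p)=\mathbb E\log\mathbf m$, and the same $\mathbf m$ serves for all symmetric expressions at once.

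**Corollary 5.** *Let $F$ be a symmetric entropy expression on $N$ outcomes.*

1. *The maximum and minimum of $F$ are attained among $u_1,\dots,u_N$.*
2. *$F$ is nonnegative for all $p$ if and only if $F(u_m)\ge0$ for $2\le m\le N$.*
3. *The nonnegative symmetric expressions form a simplicial cone with generators $\lambda_2,\dots,\lambda_N$.*

If the coefficients in (1) are rational, each $F(u_m)$ is a rational combination of logarithms of integers. Fixed parity is then decided by $N-1$ comparisons of integers.

**Example 6.** On three outcomes, $a_2=2H-J$ and $a_3=H-J$. The three inequalities $\lambda_j\ge0$ are the sides of the triangle in Example 1. For $p=(\frac14,\frac14,\frac12)$ we find $(\lambda_1,\lambda_2,\lambda_3)\approx(0.032,\,0.059,\,0.909)$.

**Remark 7.** Symmetry is needed. On three outcomes, $\mu(12)/M(2)+\mu(123)/M(3)$ is nonnegative at the uniform distribution on every nonempty subset. At $p=(\frac14,\frac14,\frac12)$ it is about $-0.053$.

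## III. Properties of the Measure across Degrees

The totals $a_k$ can be written in terms of independent events with probabilities $1-e^{-tp_i}$, where $t$ is a time parameter. We prove Theorem 4 by comparing these events, at each time, with events having a single common rate.

First we need to understand the division by $M(k)$ in Definition 3.

**Notation 8.** For a function $f$ on $[0,1]$ that is differentiable at $1$, put
$$Rf(\theta)=\frac{f(\theta)-f(1)+(1-\theta)f'(1)}{(1-\theta)^2},\qquad 0\le\theta<1.$$
For $\tau>0$, put $A_\tau(\theta)=1/t$ if $t>0$ solves $\theta(1-e^{-t})=1-e^{-\tau}$. If there is no solution, put $A_\tau(\theta)=0$.

**Lemma 9.** *There is a finite positive measure $\sigma$ on $[0,1)$ such that the functional $\mathcal Lf=\int Rf\,d\sigma$ has the following properties.*

1. *$\mathcal L(\theta^s)=s/M(s)$ for all $s>1$, and $\mathcal L(\theta\log\theta)=1$.*
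2. *$\mathcal LA_\tau=0$ for all $\tau>0$.*
3. *$\int|RA_\tau|\,d\sigma\le8(\tau+\log4)A_\tau'(1)$ for all $\tau>0$, and the functions $RA_\tau$ with $\tau\le1$ are uniformly bounded.*

Positivity of $\sigma$ gives a comparison principle: if $f\ge g$ and the two functions are tangent at $1$, then $\mathcal Lf\ge\mathcal Lg$. We will write $\lambda_j$ as $\mathcal Lf$, and place a mixture of the functions $A_\tau$ beneath $f$. The next two lemmas supply this mixture.

**Lemma 10.** *Let $1\le j<N$. Let $Q(x)$ be the probability that at least $j$ of $N$ independent events occur, where their probabilities are $x_1,\dots,x_N$. For $x,y\in(0,1)^N$,*
$$\sum_i x_i\,\partial_iQ(x)\log\frac{y_i}{x_i}\ge0\quad\Longrightarrow\quad Q(y)\ge Q(x).$$

This is related to the Schur convexity of $Q$ in logarithmic coordinates, due to Pledger and Proschan [11].

**Lemma 11.** *Let $b(y)=y/(e^y-1)$, which decreases from $1$ to $0$ on $(0,\infty)$. Given positive numbers $\alpha_i$ and $y_i$, let $\alpha=\sum\alpha_i$, and define $\tau$ by $\alpha\, b(\tau)=\sum\alpha_ib(y_i)$. Then for all $s\ge1$,*
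$$\sum_i\alpha_i\log\frac{1-e^{-sy_i}}{1-e^{-y_i}}\ \ge\ \alpha\log\frac{1-e^{-s\tau}}{1-e^{-\tau}}.$$

## IV. Fixed-Parity Laws and Their Models

We now consider all fixed-parity expressions, symmetric or not, and ask which other notions of entropy respect them.

**Definition 12.** An **entropy function** $G$ assigns a real number to each finite probability vector, and is unchanged by permuting entries or inserting zeros. We write $G(X)$ for its value at the distribution of $X$.

A **law** of $G$ is an inequality $\sum_Xc_XG(X)\ge0$, with real coefficients indexed by the partitions of a finite set $\Omega$, that holds for every distribution on $\Omega$. We identify a law with its coefficients.

The laws of $H$ are the nonnegative fixed-parity expressions. For $m\ge2$, let $\hat H_m(p)$ be the expected Shannon entropy of the empirical distribution of $m$ independent samples from $p$. Put $\hat H_\infty=H$.

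**Theorem 13.** *An entropy function $G$ obeys every law of Shannon entropy, on every finite outcome space, if and only if*
$$G=\sum_{m\in\{2,3,\dots,\infty\}}\gamma_m\hat H_m,\qquad\gamma_m\ge0,\quad\sum_m\gamma_m<\infty.$$
*The coefficients $\gamma_m$ are unique.*

Up to scale, then, the only way to alter entropy while keeping all its laws is to evaluate it on a sample of random size and take the mean.

**Corollary 14.** *Let $G$ obey every law of $H$.*

1. *If $G(u_4)=2G(u_2)$, then $G=\gamma H$ for some $\gamma\ge0$.*
2. *If $G$ has no other laws, then $G=\gamma H$ for some $\gamma>0$.*

Knowledge of the outcome space is essential in the second statement. The function $H+\hat H_2$ satisfies exactly the same unconditional information inequalities as $H$. One direction follows from Theorem 13. For the other, take many independent copies of a system and use that $\hat H_2$ is bounded.

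## V. Bounds on Permanents

Symmetric expressions also arise when the chain rule is applied in a random order, as in Radhakrishnan's proof [12] of Brégman's theorem [13]. We use the weighted form of that argument from [10]. If $\pi$ is a random permutation of $n$ points and $\pi(i)$ has distribution $P_i$, then
$$H(\pi)\le\sum_i\Phi(P_i),\qquad \Phi(p)=H(p)+\sum_{S\ne\varnothing}\frac{(|S|-1)!\,(n-|S|)!}{n!}\,p(S)\log p(S). \tag{4}$$
The expression $\Phi$ is symmetric, and $\Phi(u_m)=\frac1m\log m!$.

**Corollary 15.** *Let $W$ be a nonnegative $n\times n$ matrix whose row $W_i$ has at most $r_i$ nonzero entries, where $r_i\ge2$ is an integer. Put $q_i=r_i\log r_i/\log r_i!$. Then*
$$\operatorname{per}W\le\prod_{i=1}^n\|W_i\|_{q_i}.$$

For matrices of zeros and ones this is Brégman's bound. When every $r_i=n$ it is the critical case of the theorem of Bristiel and Caputo [14], which settled a conjecture of Carlen, Lieb and Loss and of Samorodnitsky. Equality holds for block-diagonal matrices with square all-ones blocks, when $r_i$ is the size of the block containing row $i$.

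**Example 16.** Let $J(p)=-\sum(1-p_i)\log(1-p_i)$. Anari and Rezaei showed that the permanent is at most $2^{n/2}$ times its Bethe approximation [10]. Given (4), this reduces to the inequality $\Phi-H+J\le\frac12\log2$. By Corollary 5 it suffices to check
$$\tfrac1m\log m!-\log m+(m-1)\log\tfrac m{m-1}\le\tfrac12\log2.$$
For $m=1,2,3$ the left side is $0$, $\frac12\log2$ and about $0.310$. For $m\ge4$, Stirling's bound shows that it is at most $(1+\log m)/(2m)<0.3$.

## VI. Conclusion

When the atoms of the logarithmic decomposition are summed by degree, every distribution becomes a mixture of uniform ones. This reduces the optimisation of any symmetric entropy expression to $N$ evaluations. It also identifies the functions that share all the laws of entropy, and shows that those laws determine entropy up to scale.

Remark 7 shows that the same test fails without symmetry. It would be interesting to know which proper subgroups of the symmetric group still admit a finite set of test distributions.

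## Appendix A. Background on the Measure

Möbius inversion gives
$$p(T)\log p(T)-\sum_{i\in T}p_i\log p_i=\sum_{S\subseteq T,\ |S|\ge2}\mu(S).$$
The left side is the entropy lost by merging the outcomes in $T$. It follows that $H(X)$ is the total measure of the atoms on which $X$ is not constant, and that each $\mu(S)$ is an entropy expression [4], [5].

Averaging over permutations shows that the symmetric expressions are the linear combinations of the sums $\sum_{|S|=k}\mu(S)$ for $2\le k\le N$. Each of these has the form (1). Conversely, the identity above and its case $T=\Omega$ express every function (1) in terms of them.

For $z\ge0$ we have
$$z\log z=\int_0^\infty\big(e^{-tz}-1+z(1-e^{-t})\big)\frac{dt}{t^2},$$
since both sides vanish at $0$ and $1$ and have second derivative $1/z$. The alternating sum defining $\mu$ removes the terms that are affine in $z$. Writing $x_i(t)=1-e^{-tp_i}$, we obtain
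$$\mu(S)=(-1)^{|S|}\int_0^\infty\prod_{i\in S}x_i(t)\,\frac{dt}{t^2},\qquad a_k(p)=\int_0^\infty e_k(x(t))\,\frac{dt}{t^2}, \tag{5}$$
where $e_k$ is the elementary symmetric polynomial. Here $x_i(t)$ is the probability that a Poisson sample has shown outcome $i$ by time $t$. A closely related Poisson description of $\mu$ is due to Li [15].

Substituting $u_m$ in (5) gives
$$a_k(u_m)=\binom mk\frac{M(k)}m,\qquad B_k(u_m)=\binom{m-1}{k-1}. \tag{6}$$

## Appendix B. Proofs for Results

We prove the three lemmas first, since Theorem 4 depends on them.

### Proof of Lemma 9

*Construction of $\sigma$.* We use a standard argument for reciprocals of Stieltjes functions (see [16]), keeping track of the largest zero. Write
$$\frac{x}{-\log(1-x)}=\int_0^1(1-x)^a\,da=1-\sum_{n\ge1}g_nx^n.$$
The binomial series shows that $g_n>0$, and letting $x\uparrow1$ gives $\sum g_n=1$. With $x=1-e^{-t}$ this reads
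$$\frac1t=\frac1x-\sum_{n\ge1}g_nx^{n-1}. \tag{7}$$
Changing variables in the definition of $M$ gives
$$M(s)=\frac1{s-1}+\sum_{n\ge2}\frac{(n-1)g_n}{s+n-1}. \tag{8}$$

Let $M_d$ be this sum truncated at $n=d\geq 2$. It has poles at $1,-1,-2,\dots,1-d$, and decreases from $+\infty$ to $-\infty$ between consecutive poles. Its $d-1$ zeros are therefore simple, with one in each gap. Since $M_d(0)=-1+\sum_{n=2}^dg_n<0$, the zero in $(-1,1)$ is negative. We may thus write the zeros as $-z_i$ with every $z_i>0$.

Partial fractions give
$$\frac1{(s-1)M_d(s)}=\kappa_0+\sum_i\frac{\kappa_i}{s+z_i},$$
where $\kappa_0>0$ and $\kappa_i=-1/\big((z_i+1)M_d'(-z_i)\big)>0$. For $z>0$ we also have
$$\int_0^1\big(\theta^s-1+s(1-\theta)\big)\theta^{z-1}d\theta=\frac{s(s-1)}{z(z+1)(s+z)}.$$

Extend $R(\theta^s)$ continuously to $\theta=1$, where its value is $s(s-1)/2$. Then $s/M_d(s)=\int R(\theta^s)\,d\sigma_d$ for the positive measure
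$$\sigma_d=2\kappa_0\delta_1+\sum_i\kappa_iz_i(z_i+1)\,\theta^{z_i-1}(1-\theta)^2d\theta.$$
As $R(\theta^2)=1$, its mass is $2/M_d(2)\le2$. Let $\sigma$ be a weak subsequential limit on $[0,1]$. Then $\int R(\theta^s)\,d\sigma=s/M(s)$ for all $s>1$.

Since $(1-e^{-t})^s\ge\frac12$ for $t\ge\log(2s)$, we have
$$1/M(s)\le2\log(2s). \tag{9}$$
The function $R(\theta^s)$ is nonnegative, so $\sigma(\{1\})\,s(s-1)/2\le2s\log(2s)$ for all $s>1$. Hence $\sigma(\{1\})=0$.

As $s\downarrow1$, the functions $(\theta^s-\theta)/(s-1)$ converge to $\theta\log\theta$, uniformly on $[0,1]$ and in $C^2$ near $1$. Their images under $R$ therefore converge uniformly. By (8), $\mathcal L(\theta\log\theta)=\lim_{s\downarrow1} s/((s-1)M(s))=1$. This proves part 1.

*Part 2.* For $\psi\in C^2[0,1]$ with $\psi(0)=\psi'(0)=0$, define
$$\mathcal M\psi(\theta)=\int_0^\infty\psi\big(\theta(1-e^{-t})\big)\frac{dt}{t^2}.$$
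For $k\ge2$ we have $\mathcal M\theta^k=M(k)\theta^k$. Part 1 then gives
$$\mathcal L\mathcal M\psi=\psi'(1) \tag{10}$$
when $\psi$ is a polynomial. In the supremum norm, $\|(\mathcal M\psi)''\|\le M(2)\|\psi''\|$ and $\|Rf\|\le\frac12\|f''\|$. Approximating $\psi''$ by polynomials extends (10) to every such $\psi$.

Put $\xi=1-e^{-\tau}$. If $\psi'$ has compact support in $(0,1)$, then $\mathcal M\psi=\int_0^1\psi'(\xi)A_\tau\,d\xi$. The function $RA_\tau(\theta)$ extends continuously to $(\xi,\theta)\in(0,1)\times[0,1]$. Thus (10) gives $\int_0^1\psi'(\xi)\,\mathcal LA_\tau\,d\xi=0$. As $\psi'$ is an arbitrary test function, $\mathcal LA_\tau=0$ for all $\tau$.

*Part 3.* By (7),
$$A_\tau(\theta)=\frac\theta\xi-\sum_{n\ge1}g_n\Big(\frac\xi\theta\Big)^{n-1}\qquad(\xi\le\theta\le1). \tag{11}$$
This is concave, so $RA_\tau\le0$ on $[\xi,1)$. On $[0,\xi)$ we have $A_\tau=0$, so $RA_\tau(\theta)\le A_\tau'(1)/(1-\theta)$.

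Take $s=2/(1-\xi)=2e^\tau$. For $\theta<\xi$ we have $R(\theta^s)\ge s/(2(1-\theta))$. Part 1 and (9) give
$$\int_{[0,\xi)}\frac{d\sigma}{1-\theta}\le\frac2{M(s)}\le4(\tau+\log4).$$
By part 2, the integral of $|RA_\tau|$ is twice that of the positive part of $RA_\tau$. This gives the stated bound.

Finally, let $\tau\le1$, so that $\xi<2/3$. The function $A_\tau(\theta)-\theta/\xi$ takes values in $[-1,0]$. By (11), its first two derivatives are uniformly bounded on $[3/4,1]$. Since $R$ annihilates linear functions, $RA_\tau$ is uniformly bounded. ∎

### Proof of Lemma 10

Put $h_i=\log(y_i/x_i)$, and assume $h\ne0$. For $0\le r\le1$, let $g(r)=Q(x_1e^{rh_1},\dots,x_Ne^{rh_N})$. The hypothesis is $g'(0)\ge0$.

We show that $g''>0$ at every zero of $g'$. Then $g'$ cannot pass from a nonnegative value to a negative one, and so $g(1)\ge g(0)$.

Fix $r$. Let $K$ be the random set of events that occur, with probabilities $x_ie^{rh_i}$, and write $h(K)=\sum_{i\in K}h_i$. The polynomial $Q$ is multi-affine. Its derivative $\partial_iQ$ is the probability that exactly $j-1$ of the other events occur. For $i\ne l$, the derivative $\partial_i\partial_lQ$ is the probability that exactly $j-2$ of the remaining events occur, minus the probability that exactly $j-1$ do. Hence
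$$g'=\mathbb E\big[h(K);\,|K|=j\big],$$
$$g''=\mathbb E\big[h(K)^2;\,|K|=j\big]-\sum_{i\ne l}h_ih_l\,\mathbb P\big(i,l\in K,\ |K|=j+1\big).$$
The first term of $g''$ is positive. Indeed, since $1\le j<N$, a nonzero vector cannot sum to zero on every set of size $j$.

Let $\rho_i$ be the odds of event $i$, so that $\mathbb P(K=S)=Z\prod_{i\in S}\rho_i$ for some $Z>0$. Let $D$ be the Hessian of $e_{j+1}$ at $\rho$, and put $v_i=\rho_ih_i$. The sum subtracted in $g''$ equals $Zv^{\mathsf T}Dv$. Since $\sum_l\partial_le_{j+1}=(N-j)e_j$, we also have
$$g'=\frac{Z}{N-j}\,v^{\mathsf T}D\mathbf 1.$$

The function $e_{j+1}^{1/(j+1)}$ is concave on the positive orthant [17]. Thus $D$ is negative semidefinite on the hyperplane orthogonal to $\nabla e_{j+1}(\rho)$, and has at most one positive eigenvalue. This is the Lorentzian property of [18]. As $\mathbf 1^{\mathsf T}D\mathbf 1>0$, the condition $v^{\mathsf T}D\mathbf 1=0$ forces $v^{\mathsf T}Dv\le0$. Hence $g'=0$ implies $g''>0$. ∎

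### Proof of Lemma 11

Let $f(z)=1/(1+e^z)$. Substituting $w=e^z$ shows that
$$\int_{\mathbb R}f(z)f(y-z)\,dz=\int_0^\infty\frac{dw}{(1+w)(w+e^y)}=b(y).$$
Hence $-b'$ is the convolution of $f$ and $-f'$. Both are log-concave, so $-b'$ is log-concave [19]. It is also decreasing, because $f$ is. Thus $\ell=\log(-b')$ has a nonpositive, nonincreasing derivative.

Fix $r\ge1$ and regard $b(ry)$ as a function of $b(y)$. Its slope is $r\,b'(ry)/b'(y)$, and the logarithm of this slope has $y$-derivative $r\ell'(ry)-\ell'(y)\le0$. The slope therefore increases with $b(y)$, and the function is convex.

Jensen's inequality gives $\sum\alpha_ib(ry_i)\ge\alpha\,b(r\tau)$. Now integrate against $dr/r$ over $[1,s]$, using $\frac d{dr}\log(1-e^{-ry})=b(ry)/r$. ∎

### Proof of Theorem 4

Binomial inversion turns (2) into
$$B_k(p)=\sum_m\lambda_m(p)\binom{m-1}{k-1},\qquad 1\le k\le N.$$
For $k=1$ this says that the flat coefficients sum to one. For $k\ge2$ it is (3) for $F=B_k$, by (6). These functions span the symmetric expressions, so (3) follows. The system is triangular, which gives uniqueness.

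Outcomes of probability zero do not affect the $a_k$, and $a_k=0$ when $k$ exceeds the size of the support. This gives the claim about supports, and lets us assume that every $p_i>0$. Then $\lambda_N=B_N\ge0$. It remains to prove that $\lambda_j\ge0$ for a fixed $j$ with $1\le j<N$.

*Step 1: expressing $\lambda_j$ through $\mathcal L$.* Take $Q$ as in Lemma 10. Inclusion–exclusion gives
$$Q(\theta x)=\sum_{k\ge j}(-1)^{k-j}\binom{k-1}{j-1}\theta^ke_k(x). \tag{12}$$
Define
$$\beta_0(\theta)=\sum_{k\ge\max(j,2)}(-1)^{k-j}\binom{k-1}{j-1}a_k(p)\,\theta^k.$$
Let $\beta=\beta_0$ if $j\ge2$, and $\beta=\beta_0+\theta\log\theta$ if $j=1$. Part 1 of Lemma 9 gives $\lambda_j=\mathcal L\beta$.

*Step 2: comparison at a fixed time.* Put $V(t)=Q(x(t))$. This is an increasing bijection from $(0,\infty)$ to $(0,1)$. Let
$$\alpha_i(t)=x_i(t)\,\partial_iQ(x(t)),\qquad\alpha(t)=\sum_i\alpha_i(t)=\partial_\theta Q(\theta x(t))\big|_{\theta=1}.$$
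The number $\alpha(t)$ is $j$ times the probability that exactly $j$ events occur. Since $j<N$, it decays exponentially as $t\to\infty$.

Define $\tau=\tau(t)$ by $\alpha\,b(\tau)=\sum\alpha_ib(tp_i)$. Then $0<\tau\le t$. Direct calculation gives
$$V'(t)=\frac{\alpha(t)\,b(\tau)}t,\qquad A_\tau(1)=\frac1\tau,\qquad A_\tau'(1)=\frac1{\tau\,b(\tau)}.$$
In particular,
$$\frac\tau t\,A_\tau'(1)\,dV(t)=\alpha(t)\,\frac{dt}{t^2}. \tag{13}$$

We claim that for $0\le\theta\le1$,
$$\int_0^\infty\mathbf 1\big[Q(\theta x(r))\ge V(t)\big]\frac{dr}{r^2}\ \ge\ \frac\tau t\,A_\tau(\theta), \tag{14}$$
with equality at $\theta=1$. At that point both sides are $1/t$, and there is nothing to prove when $A_\tau(\theta)=0$.

Otherwise, choose $s\ge1$ with $\theta(1-e^{-s\tau})=1-e^{-\tau}$, so that $A_\tau(\theta)=1/(s\tau)$. Lemma 11 with $y_i=tp_i$ gives
$$\sum_i\alpha_i(t)\log\frac{\theta\,x_i(st)}{x_i(t)}\ge0.$$
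By Lemma 10, $Q(\theta x(st))\ge V(t)$. The indicator in (14) therefore equals one for all $r\ge st$. The integral is at least $1/(st)$, which proves the claim.

*Step 3: integration over time.* For $\varepsilon>0$, put
$$f_\varepsilon(\theta)=\int_0^\infty\big(Q(\theta x(r))-V(\varepsilon)\big)_+\frac{dr}{r^2},\qquad d_\varepsilon=\int_\varepsilon^\infty\alpha(t)\frac{dt}{t^2}.$$
Integrating the left side of (14) against $dV(t)$ over $(\varepsilon,\infty)$ gives $f_\varepsilon(\theta)$. Using the equality at $\theta=1$ together with (13), we obtain, for $0\le\theta<1$,
$$\frac{f_\varepsilon(\theta)-f_\varepsilon(1)+(1-\theta)d_\varepsilon}{(1-\theta)^2}\ \ge\ \int_\varepsilon^\infty\frac\tau t\,RA_\tau(\theta)\,dV(t). \tag{15}$$

We show that the left side tends to $R\beta(\theta)$ as $\varepsilon\to0$. If $j\ge2$, then (5), (12) and monotone convergence give $f_\varepsilon(\theta)\to\beta(\theta)$ and $d_\varepsilon\to\beta'(1)$, as required.

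If $j=1$, then (12) also contains the term $\theta e_1(x(t))=\theta t+O(t^2)$. Put $C_\varepsilon=\int_\varepsilon^\infty e_1(x(t))\,dt/t^2$. For fixed $\theta>0$ and small $\varepsilon$, let $r_\varepsilon$ solve $Q(\theta x(r_\varepsilon))=V(\varepsilon)$. Then $r_\varepsilon\sim\varepsilon/\theta$, so
$$f_\varepsilon(\theta)=\int_{r_\varepsilon}^\infty Q(\theta x(r))\frac{dr}{r^2}-\frac{V(\varepsilon)}{r_\varepsilon}=\beta_0(\theta)+\theta\log\theta+\theta(C_\varepsilon-1)+o(1).$$
The final expression is also valid at $\theta=0$. Moreover, $d_\varepsilon=\beta_0'(1)+C_\varepsilon+o(1)$. The terms containing $C_\varepsilon$ cancel in (15), and the limit is again $R\beta(\theta)$.

*Step 4: applying $\mathcal L$.* The function $\frac\tau tRA_\tau(\theta)$ is integrable against $\sigma\otimes dV$. For $t\le1$ it is bounded, by part 3 of Lemma 9. For $t\ge1$, that part and (13) bound the integral of its absolute value by
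$$8\int_1^\infty(t+\log4)\,\alpha(t)\,\frac{dt}{t^2}<\infty.$$
We may therefore let $\varepsilon\to0$ in (15) for $\sigma$-almost every $\theta$, and apply Fubini's theorem. By part 2 of Lemma 9,
$$\lambda_j=\mathcal L\beta\ \ge\ \int_0^\infty\frac\tau t\,\mathcal LA_\tau\,dV(t)=0.\qquad∎$$

### Proof of Corollary 5

Parts 1 and 2 follow from (3) and $F(u_1)=0$. For part 3, read (3) as the identity $F=\sum_{m\ge2}F(u_m)\lambda_m$. The generators are linearly independent, because $\lambda_j(u_m)$ is $1$ if $j=m$ and $0$ otherwise. ∎

### Proof of Theorem 13

*Sufficiency.* Draw $m$ samples from a distribution on $\Omega$. Every law of $H$ holds at their empirical distribution. Under that distribution, each variable $X$ is distributed as its own sample values are. Taking expectations shows that $\hat H_m$ obeys the law. The series for $G$ converges uniformly on each simplex, so $G$ obeys it too.

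*Necessity on a finite space.* Give $\Omega=\{1,\dots,N\}$ the uniform distribution. For any distribution $w$ on $\Omega$, write $H_w(X)$ for the entropy of $X$ under $w$. By the separation theorem, the vector $(G(X))_X$ lies in the closed convex cone generated by the vectors $(H_w(X))_X$.

This vector is invariant under permutations of $\Omega$. It therefore lies in the closed convex cone generated by the averages
$$\bar H_w(X)=\frac1{N!}\sum_\pi H_{\pi w}(X).$$
For fixed $X$, this is a symmetric entropy expression in $w$. Theorem 4 gives $\bar H_w=\sum_m\lambda_m(w)\bar H_{u_m}$. A finitely generated cone is closed, so there are $\gamma_m^N\ge0$ with
$$G(p)=\sum_{m=2}^N\gamma_m^N\,\hat H_{m,N}(p) \tag{16}$$
for every $p$ whose entries are multiples of $1/N$. Here $\hat H_{m,N}(p)$ is the expected empirical entropy of $m$ draws without replacement from an urn of $N$ balls with composition $p$.

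*Passage to the limit.* We pass from urns to independent samples, as in the finite form of de Finetti's theorem [20]. Fix a rational $p$, and let $N$ run through the factorials.

For fixed $m$, we have $\hat H_{m,N}(p)\to\hat H_m(p)$. With or without replacement, each empirical frequency has variance at most $1/(4m)$. Both quantities are therefore close to $H(p)$ for large $m$, uniformly in $N$. It follows that
$$\sup_{2\le m\le N}\big|\hat H_{m,N}(p)-\hat H_m(p)\big|\to0,$$
and that $m\mapsto\hat H_m(p)$ is continuous on the compact space $\{2,3,\dots,\infty\}$.

For $p=u_2$ this function is positive, and so bounded away from zero. Hence (16) bounds the total masses $\sum_m\gamma_m^N$. Let $\gamma$ be a weak subsequential limit of the measures $\gamma^N$. Then $G$ agrees with $\tilde G=\sum\gamma_m\hat H_m$ at every rational $p$.

*Irrational distributions.* For $a,b>0$ with $a+b\le1$, put
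$$L(a,b)=G(a,b,1-a-b)-G(a+b,1-a-b).$$
Shannon entropy vanishes on constant variables. Its loss on merging two blocks does not depend on how the other outcomes are partitioned, and does not decrease when either block is enlarged. These facts are laws, an identity being a pair of laws, so they hold for $G$. Thus $L$ is nondecreasing in each argument, and
$$G(p)=\sum_{i\ge2}L(p_1+\dots+p_{i-1},\,p_i)$$
for every $p$ with positive entries.

The same holds for $\tilde G$, whose loss $\tilde L$ is continuous. The two losses agree at rational points. By monotonicity they agree whenever $a+b<1$. If $a+b=1$, choose a rational $c\in(0,b)$. Merging $(a,b-c,c)$ in two orders gives
$$L(a,b)=L(a,b-c)+L(1-c,c)-L(b-c,c),$$
and likewise for $\tilde L$. The right sides agree. Hence $L=\tilde L$, and $G=\tilde G$.

*Uniqueness.* We have $\hat H_m(p)=-\sum_i\phi_m(p_i)$, where $\phi_\infty(x)=x\log x$ and $\phi_m$ is its Bernstein polynomial of degree $m$. These functions are convex and uniformly bounded, and they vanish at $0$ and $1$. Put $\phi=\sum\gamma_m\phi_m$. Since $\phi$ is continuous and $L(a,b)=\phi(a+b)-\phi(a)-\phi(b)$, the function $G$ determines $\phi$.

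Expanding the Bernstein polynomial in finite differences and using (5) gives
$$\phi_m(x)=-x\log m+\sum_{k=2}^m(-1)^k\binom mk\frac{M(k)}m\,x^k.$$
Fix $0<x<1$. By Lemma 9, $\mathcal L$ sends $\theta\mapsto\phi_m(\theta x)$ to $x\big(1-(1-x)^{m-1}\big)$, which we read as $x$ when $m=\infty$.

The derivatives $\phi_m'$ are uniformly bounded near $x$, so $R$ may be applied term by term to $\theta\mapsto\phi(\theta x)$. The resulting terms are nonnegative by convexity, so $\mathcal L$ may be applied term by term too. Thus $G$ determines $\sum_m\gamma_m\big(1-(1-x)^{m-1}\big)$. This power series in $1-x$ determines every $\gamma_m$ with $m$ finite, together with the total mass. ∎

### Proof of Corollary 14

Write $G=\sum\gamma_m\hat H_m$ as in Theorem 13.

For finite $m$, the number $2\hat H_m(u_2)-\hat H_m(u_4)$ is the expected empirical mutual information of two independent fair bits, which is positive. For $m=\infty$ it is zero. This proves part 1.

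For part 2, suppose that $\gamma_m>0$ for some finite $m$. On three outcomes, write $\lambda_2$ and $\lambda_3$ as combinations of entropies, and let $\lambda_2^G$ and $\lambda_3^G$ be the results of replacing $H$ by $G$. Then
$$\lambda_i^G(p)=\sum_l\gamma_l\,\mathbb E\lambda_i(\hat p_l),$$
where $\hat p_l$ is the empirical distribution of $l$ samples and $\hat p_\infty=p$. By symmetry, assume $p_1\ge p_2\ge p_3$.

At any distribution $w$, (5) gives $|\mu(123)|\le\mu(23)\le(w_2+w_3)\log2$. Taking expectations, $\lambda_3^G(p)\le Cp_2$ for a constant $C$ independent of $p$.

On the other hand, $\hat p_m=(1-\frac1m,\frac1m,0)$ with probability $mp_1^{m-1}p_2\ge3^{1-m}p_2$. The function $\lambda_2$ is positive at that point, and nonnegative everywhere. Hence $\lambda_2^G(p)\ge cp_2$ for a constant $c>0$.

So $G$ obeys the law $\lambda_2\ge\delta\lambda_3$ for some $\delta>0$. Shannon entropy violates this at $u_3$, a contradiction. Thus $G=\gamma_\infty H$. Finally $\gamma_\infty>0$, since the zero function obeys every linear inequality. ∎

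### Proof of Corollary 15

We first recall the proof of (4). Reveal the values $\pi(i)$ in an independent, uniformly random order. When row $i$ is reached, let $S_i$ be the set of columns not yet used. The chain rule and Gibbs' inequality give
$$H(\pi)\le\sum_i\mathbb E\log\frac{P_i(S_i)}{P_i(\pi(i))}.$$
Given $\pi$, the set $S_i$ equals a prescribed $S\ni\pi(i)$ with probability $(|S|-1)!\,(n-|S|)!/n!$. This gives (4). For the distribution $u_m$, the number of available columns in the support is uniform on $\{1,\dots,m\}$, so $\Phi(u_m)=\frac1m\log m!$.

Next, $\log m!/(m\log m)$ increases with $m\ge2$. Its numerator and denominator are the sums over $2\le l\le m$ of $\log l$ and of $l\log l-(l-1)\log(l-1)$. The second summand divided by the first is
$$1+\frac{\kappa(1-1/l)}{\kappa(1/l)},\qquad\text{where }\kappa(x)=\frac{-\log x}{1-x}.$$
This decreases with $l$, because $\kappa$ is decreasing, and the claim follows.

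Thus $\Phi(u_m)\le H(u_m)/q_i$ for all $m\le r_i$. By Theorem 4, $\Phi(p)\le H(p)/q_i$ whenever $p$ has at most $r_i$ nonzero entries.

We may assume $\operatorname{per}W>0$. Draw $\pi$ with probability proportional to $\prod_iW_{i,\pi(i)}$, so that $P_i$ is supported on the nonzero entries of row $i$. Then
$$\log\operatorname{per}W=H(\pi)+\sum_{i,c}P_i(c)\log W_{ic}\le\sum_i\frac1{q_i}\sum_cP_i(c)\log\frac{W_{ic}^{q_i}}{P_i(c)}\le\sum_i\log\|W_i\|_{q_i},$$
where the last step is Jensen's inequality. ∎
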